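# Convergence of Distributional Counterfactual Explanations With One Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional counterfactual explanation (DCE) moves an input distribution so that a model's outputs approach a target distribution. You et al. (2025) compute such explanations with the *Discount* algorithm and state a convergence rate for its two weight rules, Interval Narrowing and Set Shrinking. This paper proves a rate for both rules in a few lines, using one potential function and no block coordinate descent theory. For Interval Narrowing, we obtain the published bound in full, with a smaller constant. For Set Shrinking, the published bound is false, as a counterexample with a linear model shows. Our proof gives the same $T^{-1/2}$ rate with a corrected constant, whose order in the number of candidate weights is optimal.

## 1 Background

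A counterfactual explanation describes how a model's input would have to change to produce a desired output. You et al. (2025) ask this question for whole distributions, and measure both the input change and the output error by optimal transport (OT). Their algorithm, *Discount*, descends on a weighted sum of the two transport costs and revises the weight at every iteration. Its main guarantee is a convergence rate (their Theorem 5.1), which is the subject of this paper. Their confidence limits and partial optimality condition are separate results, and we do not rely on them.

**Motivation and Challenges** The changing weight prevents the decreases of the objective from telescoping. The published proof cuts the run into phases of constant weight. For each phase, it imports an estimate from the proof of a Riemannian block coordinate descent (BCD) theorem (Peng and Vidal, 2023, Theorem 4). It then joins the phases, with a separate argument for each rule. The argument for Set Shrinking infers that both costs decrease because their weighted sum does, and this inference is invalid. Appendix A discusses earlier work.

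**Main Contribution** We replace this argument with a single inequality per iteration. The transport plans are optimal at every iterate, so they contribute nothing to the gradient and no BCD estimate is needed. The current interval or set bounds how far the weight can still travel, and adding a multiple of that bound to the objective gives a potential that never increases. This removes the phases and treats both rules together.

The published theorem cannot be proved in its entirety, because its Set Shrinking case is false. We prove the Interval Narrowing case at full strength and correct the other case. We also give three forms in which the original Set Shrinking bound remains valid.

## 2 Preliminaries and Problem Setup

We recall the costs and assumptions of You et al. (2025), in their notation.

**Transport Costs** The data are a model $b:\mathbb R^d\to\mathbb R$, factual points $\{\mathbf x'_j\}_{j=1}^n$, targets $\{y^*_j\}_{j=1}^n$, and unit vectors $\Theta=\{\boldsymbol\theta_k\}_{k=1}^N$. The variable $\mathbf v=[\mathbf x,\boldsymbol\mu,\boldsymbol\nu]$ consists of counterfactual points $\mathbf x=\{\mathbf x_i\}_{i=1}^n$ and transport plans $\boldsymbol\mu=(\mu^{(k)})_{k=1}^N$ and $\boldsymbol\nu$. A plan is a non-negative $n\times n$ matrix whose rows and columns each sum to $1/n$. Define

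$$
Q_x(\mathbf v)\triangleq\sum_{k,i,j}\big|\boldsymbol\theta_k^\top(\mathbf x_i-\mathbf x'_j)\big|^2\mu^{(k)}_{ij},
\qquad
Q_y(\mathbf v)\triangleq\sum_{i,j}\big|b(\mathbf x_i)-y_j^*\big|^2\nu_{ij},
$$

and, for a weight $\eta\in[0,1]$,

$$
Q(\mathbf v,\eta)\triangleq(1-\eta)\,Q_x(\mathbf v)+\eta\,Q_y(\mathbf v).\tag{1}
$$

**Domain and Gradient** The variable $\mathbf v$ ranges over a product $\mathcal M_1\times\mathcal M_2\times\mathcal M_3$ of compact submanifolds of Euclidean spaces. Hence $B\triangleq\sup_{\mathbf v}\max\{Q_x(\mathbf v),Q_y(\mathbf v)\}$ is finite. We write $\widetilde\nabla Q$ for the Riemannian gradient in $\mathbf v$, and $\widetilde\nabla_{\mathbf x}Q$ for its $\mathbf x$ block.

The plans may instead range over the full transport polytopes, which have corners. A plan block of $-\widetilde\nabla Q$ then means the projection of the negative Euclidean gradient onto the tangent cone. In either setting, a plan block vanishes at a minimizing plan. We use nothing else about these blocks.

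**Smoothness** The model $b$ has an $L$-Lipschitz gradient, and $\mathrm{Retr}$ is a smooth retraction on $\mathcal M_1$. The published theorem is stated in terms of two constants $\rho,\widetilde L>0$. They satisfy $\|\mathrm{Retr}_{\mathbf x}(\mathbf s)-\mathbf x\|\le\rho\|\mathbf s\|$ and the standard quadratic upper bound

$$
Q(\mathrm{Retr}_{\mathbf x}(\mathbf s),\boldsymbol\mu,\boldsymbol\nu,\eta)\le Q(\mathbf v,\eta)+\langle\widetilde\nabla_{\mathbf x}Q(\mathbf v,\eta),\mathbf s\rangle+\frac{\widetilde L}{2}\|\mathbf s\|^2\tag{2}
$$

for all $\mathbf v$, all $\eta\in[0,1]$, and all tangent vectors $\mathbf s$ at $\mathbf x$. For completeness, Appendix E shows that such constants exist.

## 3 Optimization With a Changing Weight

**The *Discount* Iteration** Given $\mathbf x^t$, iteration $t=0,1,\ldots$ performs three steps.

1. Choose $\boldsymbol\mu^t$ and $\boldsymbol\nu^t$ to minimize $Q_x$ and $Q_y$ at $\mathbf x^t$, and set $\mathbf v^t=[\mathbf x^t,\boldsymbol\mu^t,\boldsymbol\nu^t]$.
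2. Choose $\eta^t$ by one of the two rules below.
3. Set $\mathbf x^{t+1}=\mathrm{Retr}_{\mathbf x^t}\big(-\tau\widetilde\nabla_{\mathbf x}Q(\mathbf v^t,\eta^t)\big)$, where $\tau=1/\widetilde L$.

The algorithm stops when $\|\mathbf x^{t+1}-\mathbf x^t\|\le\epsilon$. We let the iteration continue indefinitely, so that a stopped run is an initial segment of our sequence.

**Interval Narrowing** The weight $\eta^t$ is chosen in an interval $I_t$, starting from $I_0=[l,r]\subseteq[0,1]$. The next interval is obtained by removing a fraction $\kappa\in(0,1)$ from one end. Thus $I_{t+1}\subseteq I_t$ and $|I_{t+1}|=(1-\kappa)|I_t|$.

**Set Shrinking** The weight $\eta^t$ is chosen in a multiset $\mathcal K_t$, starting from $K$ candidates in $[0,1]$. Repeated values are explicitly allowed (You et al., 2025, Appendix D). The chosen copy is deleted unless it is the last element. We write $w\triangleq\max\mathcal K_0-\min\mathcal K_0$.

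Within $I_t$ or $\mathcal K_t$, the choice is guided by two upper confidence limits (UCLs). Our upper bounds hold for every choice. The specific rule matters only for the counterexample and is recalled in Appendix C.

## 4 Convergence Rate Analysis

Write

$$
g_t\triangleq\|\widetilde\nabla Q(\mathbf v^t,\eta^t)\|,\qquad
S_t\triangleq Q_x(\mathbf v^t)+Q_y(\mathbf v^t),\qquad
C\triangleq\sqrt{2\widetilde L}+\rho L\sqrt{2/\widetilde L}.
$$

You et al. (2025, Theorem 5.1) state that

$$
\min_{0\le t\le T}g_t\le C\left[\frac{S_0+\Delta}{T+1}\right]^{1/2},\tag{3}
$$

with $\Delta=(r-l)B/\kappa$ for Interval Narrowing and $\Delta=0$ for Set Shrinking. We prove the following.

**Theorem 4.1.** *Let*

$$
\Delta=\begin{cases}(r-l)B/\kappa,&\text{for Interval Narrowing},\\ (K-1)\,wB,&\text{for Set Shrinking}.\end{cases}\tag{4}
$$

*Then the iterates of Discount satisfy*

$$
\sum_{t=0}^\infty g_t^2\le 2\widetilde L\,\big(Q(\mathbf v^0,\eta^0)+\Delta\big).
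$$

*In particular, (3) holds for every $T\ge0$, even with $\sqrt{2\widetilde L}$ in place of $C$.*

For Interval Narrowing, this contains the published statement. Under both rules, the whole sequence $g_t$ tends to zero. The proof is in Appendix B. The next theorem shows that the additional term for Set Shrinking is necessary.

**Theorem 4.2.** *There are a DCE instance with a linear model and $S_0=B=1$, and a constant $\gamma>0$, with the following property. For every even $K$, Set Shrinking with $K/2$ zeros and $K/2$ ones gives $g_t=\gamma$ for all $t<K$. Hence (3) at $T=K-1$ requires*

$$
\Delta\ge\gamma^2K/C^2-1.
$$

*For a fixed small $\epsilon>0$ and large $K$, the bound with $\Delta=0$ also fails at the iteration where the algorithm stops.*

So no constant $C$ independent of the candidates permits $\Delta=0$, and the linear dependence on $K$ in (4) has the optimal order. The proof, in Appendix C, gives an explicit violation with $K=20$. Three weaker versions of the published claim do hold.

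**Proposition 4.3.** *Under Set Shrinking, (3) holds with $\Delta=0$ in each of the following senses.*

1. *It holds for all sufficiently large $T$, with a threshold depending on the run.*
2. *It holds for all $T$ if $Q_x(\mathbf v^t)$ and $Q_y(\mathbf v^t)$ are both non-increasing along the times $0=T_0<T_1<\cdots<T_p$ at which the phases of constant weight begin.*
3. *It holds for all $T$, with no extra assumption, if $C$ is replaced by $2^K\sqrt{2\widetilde L}$.*

The condition in part 2 is the monotonicity on which the published argument relies. Part 3 retains a bound in terms of the initial costs, without $B$. The proof is in Appendix D.

## 5 Conclusions

The convergence of *Discount* follows from the decrease of one potential function. This gives the published Interval Narrowing bound with a smaller constant. Set Shrinking has the same rate in $T$, but its constant must depend on the candidates, since each change of weight can undo the previous step.

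---

# Supplementary Materials

## A Related Work

The closest work is You et al. (2025, Appendix E). We keep their observation that changing the weight from $\eta$ to $\eta'$ changes $Q$ by at most $B|\eta-\eta'|$, and their use of nested intervals to bound that change. Gu et al. (2026) reuse Interval Narrowing in a solver that needs no model gradients, and show that its selection step is monotone for a fixed weight.

The other ingredients are standard. Summing a descent inequality is the classical analysis of gradient descent (Nesterov, 2004, Section 1.2.3), extended to retractions by Boumal et al. (2019). Peng and Vidal (2023) already use exact minimization of one block to dispense with a Lipschitz assumption on that block. Tanguy et al. (2023) alternate between positions and plans for sliced OT losses.

Iwakiri et al. (2024, Theorem 3.1) account for a changing objective one step at a time. Zhou et al. (2022) and Ye et al. (2024, Appendix A.3) study the need to stabilize the weights in multi-objective descent. Storing future costs in a potential is the usual device of amortized analysis (Tarjan, 1985).

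What this paper adds is the reduction of the *Discount* analysis to one explicit potential, and the refutation and repair of the Set Shrinking bound. We know of no other proof of the rate and no earlier correction. None of the results above is invoked in the proofs below.

## B Proof of Theorem 4.1: Convergence Rate

**Theorem B.1** (Theorem 4.1 in the main text). *With $\Delta$ as in (4), we have $\sum_{t\ge0}g_t^2\le2\widetilde L\,(Q(\mathbf v^0,\eta^0)+\Delta)$, and (3) holds with $\sqrt{2\widetilde L}$ in place of $C$.*

*Proof.* Let $R_t=|I_t|/\kappa$ for Interval Narrowing and $R_t=(|\mathcal K_t|-1)w$ for Set Shrinking. Then $R_t\ge0$, $BR_0=\Delta$, and

$$
|\eta^{t+1}-\eta^t|\le R_t-R_{t+1}.\tag{5}
$$

Indeed, for the first rule both weights lie in $I_t$, and the right side equals $|I_t|$. For the second, the right side equals $w$ until one candidate remains, after which both sides are zero.

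The plans $(\boldsymbol\mu^t,\boldsymbol\nu^t)$ minimize $Q(\mathbf x^t,\cdot,\cdot,\eta)$ for every $\eta\in[0,1]$. Their gradient blocks therefore vanish, so $g_t=\|\widetilde\nabla_{\mathbf x}Q(\mathbf v^t,\eta^t)\|$. Hence

$$
Q(\mathbf v^{t+1},\eta^t)\overset{\text{(i)}}{\le}Q(\mathbf x^{t+1},\boldsymbol\mu^t,\boldsymbol\nu^t,\eta^t)\overset{\text{(ii)}}{\le}Q(\mathbf v^t,\eta^t)-\frac{g_t^2}{2\widetilde L}.\tag{6}
$$

Step (i) is the optimality of the new plans. Step (ii) is (2) with $\mathbf s=-\widetilde\nabla_{\mathbf x}Q(\mathbf v^t,\eta^t)/\widetilde L$.

By (1), $Q$ is affine in $\eta$ with slope $Q_y-Q_x\in[-B,B]$. By (5), replacing $\eta^t$ with $\eta^{t+1}$ raises the left side of (6) by at most $B(R_t-R_{t+1})$. The non-negative potential $\Phi_t\triangleq Q(\mathbf v^t,\eta^t)+BR_t$ therefore satisfies

$$
\frac{g_t^2}{2\widetilde L}\le\Phi_t-\Phi_{t+1}.
$$

Summing gives $(T+1)\min_{t\le T}g_t^2\le\sum_{t\ge0}g_t^2\le2\widetilde L\,\Phi_0$, where $\Phi_0=Q(\mathbf v^0,\eta^0)+\Delta\le S_0+\Delta$. ∎

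## C Proof of Theorem 4.2: Counterexample for Set Shrinking

We first recall how the weight is selected (You et al., 2025, Appendix D). The UCLs $\overline{\mathcal{SW}^2}$ and $\overline{\mathcal W^2}$ are averages of differences between empirical quantiles (their equations (10) and (11)). When the two one-dimensional samples being compared are point masses, the average equals the distance between the two points.

Given thresholds $U_x$ and $U_y$, define the gaps $a_x=U_x-\overline{\mathcal{SW}^2}$ and $a_y=U_y-\overline{\mathcal W^2}$. A weight is proposed as follows.

- If both gaps are non-negative, it is $a_x/(a_x+a_y)$, or $1/2$ if both are zero.
- If both gaps are negative, it is $a_y/(a_x+a_y)$.
- If exactly one gap is negative, it favors the violated constraint.

Set Shrinking selects the remaining candidate nearest to the proposal. In each case, the proposal is above $1/2$ if $a_y<a_x$ and below $1/2$ if $a_x<a_y$.

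**Theorem C.1** (Theorem 4.2 in the main text). *On a fixed instance with a linear model and $S_0=B=1$, Set Shrinking with $K/2$ zeros and $K/2$ ones gives $g_t=\gamma>0$ for all $t<K$, where $\gamma$ is independent of $K$. Thus (3) requires $\Delta\ge\gamma^2K/C^2-1$. For small fixed $\epsilon$ and large $K$, the bound with $\Delta=0$ also fails at the stopping time.*

*Proof.* **The instance.** Let $d=2$ and fix any $n$, large enough for the quantile levels in the UCLs to lie in $(0,1)$. Let $\mathcal M_1$ be the product of $n$ unit circles, with $\mathbf x_i=(\cos\phi_i,\sin\phi_i)$. The angles are orthonormal coordinates. The retraction adds the tangent step to the angles, so we may take $\rho=1$. Set

$$
\mathbf x'_j=(1,0),\qquad\Theta=\{(0,1)\},\qquad b(z_1,z_2)=z_1,\qquad y^*_j=0,\qquad U_x=U_y>1/\sqrt2.
$$

For every choice of plans,

$$
Q_x=\frac1n\sum_i\sin^2\phi_i,\qquad Q_y=\frac1n\sum_i\cos^2\phi_i.
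$$

Thus $Q_x+Q_y\equiv1$ and $B=1$.

We have $\partial Q/\partial\phi_i=(1-2\eta)\sin(2\phi_i)/n$. The Hessian in the angles is diagonal, with entries at most $2/n$ in absolute value. So (2) holds with $\widetilde L=\lambda/n$ for any fixed $\lambda>2$.

If all angles start equal, they remain equal. For weights in $\{0,1\}$, their common value satisfies

$$
\phi^{t+1}=\phi^t+\frac{2\eta^t-1}{\lambda}\sin2\phi^t,\qquad g_t=\frac{|\sin2\phi^t|}{\sqrt n}.\tag{7}
$$

At a common angle $\phi\in(0,\pi/2)$, the UCLs are $\overline{\mathcal{SW}^2}=\sin\phi$ and $\overline{\mathcal W^2}=\cos\phi$. In particular, $\phi=\pi/4$ meets both thresholds strictly. While both weights are available, the rule selects $1$ if $\phi<\pi/4$ and $0$ if $\phi>\pi/4$. Squaring the quantile differences in the UCLs would give the same selections.

**The cycle.** By the intermediate value theorem, some $h\in(0,\pi/4)$ satisfies $\cos2h=2\lambda h$. Start from $\phi^0=\pi/4-h$. Since $\sin(\pi/2\pm2h)=\cos2h$, equation (7) gives

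$$
\frac\pi4-h\ \xrightarrow{\ \eta=1\ }\ \frac\pi4+h\ \xrightarrow{\ \eta=0\ }\ \frac\pi4-h.
$$

Each round trip uses one copy of each weight. Hence $g_t=\gamma\triangleq\cos(2h)/\sqrt n$ for all $t<K$. At $T=K-1$, inequality (3) reads $\gamma^2K\le C^2(1+\Delta)$. Neither $\gamma$ nor $C$ depends on $K$.

**The stopping time.** Every step of the cycle moves $\mathbf x$ by $2\sqrt n\sin h$. Fix a positive $\epsilon$ below this value, and let $T$ be the first index with $\|\mathbf x^{T+1}-\mathbf x^T\|\le\epsilon$. Then $T\ge K$. Also, $T$ is finite, because $\|\mathbf x^{t+1}-\mathbf x^t\|\le g_t/\widetilde L$ and $g_t\to0$ by Theorem 4.1.

For $t<T$, the same inequality gives $g_t>\epsilon\widetilde L$. Since $\phi\mapsto\sin2\phi$ is $2$-Lipschitz, (7) gives $g_{t+1}\ge(1-2/\lambda)g_t$. Therefore

$$
\min_{t\le T}g_t\ge(1-2/\lambda)\,\epsilon\widetilde L>0.
$$

This lower bound is independent of $K$. With $\Delta=0$, the right side of (3) is at most $C/\sqrt{K+1}$, which is smaller for large $K$. ∎

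**An Explicit Violation** Take $\lambda=4$ and $L=2/n$, which is a Lipschitz constant for the Euclidean gradients of both $b$ and $Q(\cdot,\boldsymbol\mu,\boldsymbol\nu,\eta)$. Then $C^2=18/n$. Since $2h<1/4$, we have $\gamma^2>15/(16n)$. For $K=20$, this gives $\gamma^2K>18.75/n>C^2$, contradicting (3) with $\Delta=0$.

**Starting Near the Factual** The failure persists for starting points arbitrarily close to $\mathbf x'$. The map $\phi\mapsto\phi+\sin(2\phi)/\lambda$ is an increasing bijection of $[0,\pi/2]$ that moves every interior point upward. The successive preimages of $\pi/4-h$ therefore decrease to $0$. Start from the $j$-th preimage and add $j$ ones to the candidates. The run enters the cycle after $j$ steps, and $g_t\ge g_0>0$ for all $t<j+K$. With $j$ fixed and $K$ large, $\Delta=0$ fails again.

**The Step That Fails** In You et al. (2025, Appendix E), step (ii) of the first chain of inequalities bounds the squared gradients in a phase by $C^2$ times the decrease of $Q_x+Q_y$. In our instance that sum is constant, while the gradients are non-zero.

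## D Proof of Proposition 4.3: Bounds Without the Extra Term

**Proposition D.1** (Proposition 4.3 in the main text). *Under Set Shrinking, (3) holds with $\Delta=0$ for all large $T$. It holds for all $T$ if both costs are non-increasing along $T_0,\ldots,T_p$, or if $C$ is replaced by $2^K\sqrt{2\widetilde L}$.*

*Proof.* **Part 1.** If $S_0=0$, then (6) gives $g_0=0$. Otherwise $C^2S_0>0$, while Theorem 4.1 gives

$$
(T+1)\min_{t\le T}g_t^2\le2\sum_{t\ge\lfloor T/2\rfloor}g_t^2\longrightarrow0.
$$

**Part 2.** Sum (6) over a phase $T_{k-1}\le t<T_k$. The sum of $g_t^2/(2\widetilde L)$ is at most a convex combination of the decreases of $Q_x$ and $Q_y$. Both decreases are non-negative by assumption, so the combination is at most $S_{T_{k-1}}-S_{T_k}$. By (6), the final phase $t\ge T_p$ contributes at most $S_{T_p}$. Adding these bounds gives $\sum_tg_t^2\le2\widetilde LS_0$.

**Part 3.** Let $M_t=\max\{Q_x(\mathbf v^t),Q_y(\mathbf v^t)\}$. Minimizing the right side of (2) over $\mathbf s$ and using $Q\ge0$ gives

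$$
\|\widetilde\nabla_{\mathbf x}Q(\mathbf v^t,\eta)\|^2\le2\widetilde LM_t\qquad\text{for every }\eta\in[0,1].
$$

The tangent step at time $t$ thus has length at most $(2M_t/\widetilde L)^{1/2}$. Apply (2) to this step with $\eta=0$ and with $\eta=1$, and then re-optimize the plans. This gives $M_{t+1}\le M_t+2M_t+M_t=4M_t$.

The weight is constant from time $K-1$ onward, so (6) gives $\sum_{t\ge K-1}g_t^2\le2\widetilde LM_{K-1}$. Together with $g_t^2\le2\widetilde LM_t$ for $t<K-1$, this yields

$$
\sum_{t\ge0}g_t^2\le2\widetilde L\sum_{t=0}^{K-1}4^tM_0\le2\widetilde L\cdot4^KS_0.\qquad∎
$$

## E Existence of the Smoothness Constants

The constants $\rho$ and $\widetilde L$ are part of the setting of the published theorem. We repeat the standard argument for their existence (Boumal et al., 2019, Lemma 4) to confirm that they can be chosen independently of the plans and the weight.

A retraction satisfies $\mathrm{Retr}_{\mathbf x}(0)=\mathbf x$ and $D\mathrm{Retr}_{\mathbf x}(0)=\mathrm{id}$. Write $\mathbf z=\mathrm{Retr}_{\mathbf x}(\mathbf s)$. There are constants $\rho,\rho'>0$ such that

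$$
\|\mathbf z-\mathbf x\|\le\rho\|\mathbf s\|,\qquad\|\mathbf z-\mathbf x-\mathbf s\|\le\rho'\|\mathbf s\|^2.
$$

For $\|\mathbf s\|\le1$, this follows from Taylor's theorem and compactness. For $\|\mathbf s\|>1$, it follows from the boundedness of $\mathcal M_1$.

Fix the plans and the weight, and let $f=Q(\cdot,\boldsymbol\mu,\boldsymbol\nu,\eta)$. The functions $b$ and $\nabla b$ are bounded and Lipschitz on bounded sets, and all plan entries and weights lie in $[0,1]$. On the convex hull of $\mathcal M_1$, the Euclidean gradient $\nabla f$ is therefore bounded by some $G$ and Lipschitz with some constant $\Lambda$. Both constants are independent of $\boldsymbol\mu$, $\boldsymbol\nu$ and $\eta$. Hence

$$
\begin{aligned}
f(\mathbf z)&\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf z-\mathbf x\rangle+\frac\Lambda2\|\mathbf z-\mathbf x\|^2\\
&\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf s\rangle+\Big(G\rho'+\frac{\Lambda\rho^2}{2}\Big)\|\mathbf s\|^2.
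\end{aligned}
$$

Since $\mathbf s$ is tangent, $\langle\nabla f(\mathbf x),\mathbf s\rangle=\langle\widetilde\nabla_{\mathbf x}Q(\mathbf v,\eta),\mathbf s\rangle$. Thus (2) holds for every positive $\widetilde L\ge2G\rho'+\Lambda\rho^2$.
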